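\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Estat}{\mathcal{E}_{\mathrm{stat}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{\normalsize\bfseries AN OPTIMAL STOPPING VIEWPOINT OF\\ OFF-POLICY ACTOR-CRITIC ALGORITHMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a single off-policy trajectory must be in order to find a near-optimal policy of a discounted Markov decision process under linear function approximation. The $\tilde{\mathcal{O}}(\epsilon^{-2})$ bound of Chen and Maguluri contains, in general, either a factor exponential in the effective horizon $H=1/(1-\gamma)$ or a bias that does not vanish. We remove both by treating off-policy control as a sequence of regularized optimal stopping problems. The actor changes the stopping problem slowly and converges geometrically. The critic runs one least-squares regression per iteration, without importance sampling, and its target is always the $Q$-function of a stationary policy. Together they find an $\epsilon$-optimal policy from $\tilde{\mathcal{O}}(d\kappa H^5\epsilon^{-2}+d\kappa H\tmix)$ samples, where $d$ is the number of features, $\kappa$ is their largest leverage, and $\tmix$ is the mixing time. This holds for all $\epsilon$ above $\tilde{\mathcal{O}}(H)$ times the function approximation error, where the earlier factor was $H^2$. We also prove that the rate $d\kappa H^5\epsilon^{-2}$ and the factor $H$ are minimax optimal up to logarithms.
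\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often applied where new experiments are costly and the state space is too large to tabulate. The agent must then learn from a trajectory logged under another policy, and must represent value functions with few parameters. Combined with bootstrapping, these two requirements form the ``deadly triad'' \citep{SB}, under which standard algorithms can diverge.

\citet{CM} gave an actor-critic algorithm that is stable in this setting and does not need the linear class to be closed under Bellman operators. Let $H=1/(1-\gamma)$. Their main result (the theorem and corollary of their Section 4) is that
\begin{equation}\label{eq:CM}
\tilde{\mathcal{O}}\left(\frac{L^2nH^7}{(1-\gamma_c)^3\lambda_{\min}^3\,\epsilon^2}\right)\text{ samples give }\ \E\|Q^*-Q^{\pi_T}\|_\infty\le\epsilon+2\gamma H^2\Err_{\mathrm{approx}}.
\end{equation}
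Here $\lambda_{\min}$ is the least eigenvalue of the feature covariance, $\gamma_c<1$ is a contraction factor, and $\Err_{\mathrm{approx}}$ is a function approximation error. Stability comes from $n$-step importance sampling. Its price is $L=1+(\gamma\rho_{\max})^n$, where $\rho_{\max}$ is the largest importance ratio and $n$ is at least of order $H\log(|\mathcal{S}||\mathcal{A}|)$. Damping the ratios controls $L$, but leaves a bias even in the tabular setting.

In this work, we show that neither cost is necessary, and we determine the minimax sample complexity of the problem. We follow the logged trajectory until its action is clearly worse than the best one. We then stop and collect a conservative estimate of the best value. Our contributions are as follows.

\textit{A Geometrically Convergent Actor Based on Optimal Stopping.} The actor raises the stopping reward in small monotone steps while lowering a temperature. Critic errors are amplified by a factor $\mathcal{O}(H\log(1+H))$, in place of the factor $H^2$ of approximate policy iteration.

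\textit{A Stable Critic without Importance Sampling.} The critic performs one Newton step on the stopping problem. We show that the result of this step is exactly the $Q$-function of some stationary policy. The features therefore approximate every regression target, and errors do not compound. The behavior policy need not be known.

\textit{The Minimax Sample Complexity.} Under the assumptions of \citet{CM}, we replace the sample size in \eqref{eq:CM} by $\tilde{\mathcal{O}}(d\kappa H^5\epsilon^{-2})$ plus a mixing term, where $d\kappa\le\lambda_{\min}^{-2}$. The bound involves neither importance ratios nor $|\mathcal{S}||\mathcal{A}|$. A lower bound matches the leading term in $d$, $\kappa$, $H$ and $\epsilon$ simultaneously.

\subsection{Related Literature}

\textbf{(Natural) Actor-Critic.} The bound \eqref{eq:CM} improved the $\tilde{\mathcal{O}}(\epsilon^{-3})$ bound of \citet{CKM}, which also uses multi-step importance sampling. Later $\tilde{\mathcal{O}}(\epsilon^{-2})$ results include those of \citet{Yuan}, who use log-linear policies and on-policy samples, and \citet{HC}, whose algorithm is off-policy and single-loop but tabular. In the tabular case, variance-reduced $Q$-learning attains the horizon dependence $H^3$ \citep{Li}.

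\textbf{Offline RL with Linear $Q$-Functions.} Classical analyses of fitted value iteration need approximate closure under the Bellman operator \citep{MS}. If one assumes only that every $Q^\pi$ is linear, isolated transitions do not permit sample-efficient learning \citep{WFK,Foster}. \citet{WGS} introduced the idea of skipping states at which the action hardly matters. \citet{TWS} and \citet{TST} used it to learn finite-horizon problems from independent episodes. The latter need $\tilde{\mathcal{O}}(C^3d^3H^7\epsilon^{-2})$ episodes under concentrability $C$, with a learner not known to be computationally efficient.

The closest work is that of \citet{Zheng}, who gives a polynomial-time algorithm for the finite-horizon problem. Under covariance coverage $C$ and a coefficient bound $B$, it uses $\tilde{\mathcal{O}}(CdH^4(B^2+dH^2)\epsilon^{-2})$ transitions and tolerates a known approximation error. The accompanying lower bound concerns the exponent of $\epsilon$. The idea of making a stopped return equal to the value of an actual ``witness'' policy appears in that paper, and our Lemma~\ref{le:witness} is a stationary counterpart of it.

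Zheng's witness is nonstationary and is built backward, so a stopping decision never alters the values that justified it. A stationary rule does alter them, and handling this feedback is our main task. Truncating the horizon does not avoid the difficulty, because nonstationary policies can have an approximation error $\Omega(H)$ times larger (Appendix~\ref{ap:compare}). We also use one Markovian trajectory and obtain the optimal $H^5$ in place of $H^6$. On the other hand, the finite-horizon papers average both coverage and performance over an initial distribution, while we take the worst case in both. Their theorems are therefore not special cases of ours.

\textbf{Approximate Policy Iteration and Multi-Step Returns.} Error amplification linear in $H$ was obtained by \citet{SL} with nonstationary policies and by \citet{CAPI} with a simulator. Cutting a return at non-greedy actions goes back to \citet{Watkins}; see also \citet{MYS}. Optimal stopping with linear features was studied by \citet{TVR}. We further borrow regularized Bellman operators \citep{GSP}, the view of policy iteration as Newton's method \citep{PB}, a self-concordance type inequality \citep{Bach}, truncated monotone value updates \citep{JKSW}, and the adaptation principle of \citet{Lepski}.

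\subsection{Background on Reinforcement Learning}

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal{S}$ and $\mathcal{A}$, transition matrices $P_a$, rewards $\R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. The transitions and rewards are unknown. Policies are stationary and may be randomized. The $Q$-function of a policy $\pi$ is $Q^\pi(s,a)=\E_\pi[\sum_{i\ge0}\gamma^i\R(S_i,A_i)\mid S_0=s,A_0=a]\in[0,H]$, and $Q^*=\max_\pi Q^\pi$.

The data are one trajectory $Z_i=(S_i,A_i)$, $0\le i\le N$, together with its rewards. It is generated by a behavior policy $\pi_b$ from an arbitrary initial state. The transition matrix of $\{Z_i\}$ is $P((s,a),(s',a'))=P_a(s,s')\pi_b(a'|s')$.

We regard functions of $s$ as functions of $(s,a)$. Inequalities, products and scalar maps act pointwise, and $\clip_I$ is the projection onto an interval $I$. Let $[\M Q](s)=\max_aQ(s,a)$ and $[\pi Q](s)=\sum_a\pi(a|s)Q(s,a)$. The Bellman operators $\mathcal{H}Q=\R+\gamma P\M Q$ and $\mathcal{H}_\pi Q=\R+\gamma P\pi Q$ have fixed points $Q^*$ and $Q^\pi$. We will often use the following \emph{comparison principle}. If $\mathcal{T}$ is a monotone $\|\cdot\|_\infty$-contraction with fixed point $Q$, then $\mathcal{T}f\le f$ implies $Q\le f$, and $\mathcal{T}f\ge f$ implies $Q\ge f$.

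\section{The Actor for Policy Improvement}

This section defines the stopping problems and analyzes the actor, assuming an accurate critic.

\subsection{Policy Update Rule}

All parameters are determined by $\gamma$:
\[
\ell=\log(1+H),\quad \Lambda=4+100\ell,\quad \varrho=1-\frac{1}{\Lambda H},\quad \Delta_t=H\varrho^t,\quad \theta_t=100\Delta_t .
\]
We call $\Delta_t$ the tolerance and $\theta_t$ the temperature of iteration $t$. Note that $\varrho\ge0.98$. Define
\[
p(u)=\clip_{[0,1]}\left(\frac{e^u-1}{H}\right),\qquad g(u)=\int_0^up(y)\,dy,\qquad m(u)=up(u)-g(u).
\]
Here $p$ will be a stopping probability and $m$ a penalty for stopping. All three functions vanish for $u\le0$.

\begin{lemma}\label{le:link}
Let $u_+=\max(u,0)$. The following statements hold for all $u\in\mathbb{R}$.
\begin{enumerate}[(1)]
\item The function $g$ is convex, and $(u-\ell)_+\le g(u)\le u_+$.
\item $0\le m(u)\le p(u)\min(\ell,u_+)$.
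\item $0\le g(u+x)-g(u)-p(u)x\le(1-\gamma+p(u))x^2$ for all $x\in[0,1]$.
\item The function $p$ is $2$-Lipschitz, and $m$ is $2\ell$-Lipschitz.
\end{enumerate}
\end{lemma}

All lemmas are proved in Appendix~\ref{ap:lemmas}. For a continuation value $x$ and a stopping reward $v$, let
\begin{equation}\label{eq:F}
F_\theta(x,v)=x+\theta g\left(\frac{v-x}{\theta}\right)=\max_{u\in\mathbb{R}}\big\{(1-p(u))x+p(u)v-\theta m(u)\big\}.
\end{equation}
The second equality holds because $g$ is the maximum of its tangents. By Lemma~\ref{le:link} (1),
\begin{equation}\label{eq:Fbounds}
\max(x,v-\ell\theta)\le F_\theta(x,v)\le\max(x,v).
\end{equation}
By \eqref{eq:F}, for any $v:\mathcal{S}\to\mathbb{R}$ the map $Q\mapsto\R+\gamma PF_\theta(Q,v)$ is a monotone $\gamma$-contraction. Its fixed point $Q_{v,\theta}$ is the value of a regularized problem in which the agent follows $\pi_b$ and may stop to collect $v$. Algorithm~\ref{alg:actor} keeps $v$ just below the value of the best action while the temperature falls.

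\begin{algorithm}[H]
\caption{The Optimal Stopping Actor}\label{alg:actor}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Integer $T$, and initialization $v_0\equiv-H$, $\hat Q_0=\bar Q_0\equiv0$
\FOR{$t=0,1,\dots,T-1$}
\STATE $v_{t+1}=v_t+\clip_{[0,\Delta_t]}(\M\hat Q_t-v_t-2\Delta_t)$
\STATE The critic returns an estimate $\hat Q_{t+1}$ of $Q_{v_{t+1},\theta_{t+1}}$
\STATE $\bar Q_{t+1}=\bar Q_t+\clip_{[-3\Delta_t,3\Delta_t]}(\hat Q_{t+1}-\bar Q_t)$
\ENDFOR
\STATE \textbf{Output:} A policy $\pi_T$ that is greedy with respect to $\bar Q_T$
\end{algorithmic}
\end{algorithm}

Line 5 is a safeguard. We will see that $\bar Q_t=\hat Q_t$ for as long as the critic is accurate.

\subsection{Finite-Time Analysis}

Write $Q_t=Q_{v_t,\theta_t}$, and define $v_{T+1}$ by line 3 as well. Since $v_0\le0$, \eqref{eq:Fbounds} gives $Q_0=Q^{\pi_b}$. The next condition therefore always holds for $t=0$.

\begin{condition}[Accuracy up to time $t$]\label{cond}
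$\|\hat Q_j-Q_j\|_\infty\le\Delta_j$ for all $0\le j\le t$.
\end{condition}

\begin{theorem}\label{thm:actor}
Suppose that Condition~\ref{cond} holds up to time $t\le T$. Then:
\begin{enumerate}[(1)]
\item $0\le Q_t\le Q^*$, \ $Q_t\le Q_{t+1}\le Q_t+\Delta_t$, \ and \ $\Delta_t\le\M Q_t-v_{t+1}\le3\Delta_t$.
\item If $t=T$, then $\|Q^*-Q^{\pi_T}\|_\infty\le2\Lambda H\Delta_T=2\Lambda H^2\varrho^T$.
\item Whatever the critic returns after time $t$, we have $\|Q^*-Q^{\pi_T}\|_\infty\le8\Lambda H^2\Delta_t$.
\end{enumerate}
\end{theorem}

Part (2) gives geometric convergence of the last iterate. Part (1), combined with $\|\hat Q_t-Q_t\|_\infty\le\Delta_t$, shows that $\hat Q_t$ already describes the next stopping problem well:
\begin{equation}\label{eq:warm}
-4\Delta_t\le v_{t+1}-\M\hat Q_t\le0,\qquad-\Delta_t\le Q_{t+1}-\hat Q_t\le2\Delta_t .
\end{equation}

\subsection{Proof Sketch of Theorem~\ref{thm:actor}}

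We show that the gap $\M Q_t-v_t$ stays in $[\Delta_t,4\Delta_t]$. Where the gap is at its upper limit, $v$ rises by $\Delta_t$. Because increments are capped at $\Delta_t$, the update of $v$ raises $Q$ by at most $\gamma\Delta_t$ anywhere. The difference $(1-\gamma)\Delta_t$ pays for lowering the temperature and the tolerance. A small gap implies a small Bellman residual, which costs only one factor of $H$. The details are in Section~\ref{pf:actor}.

\section{The Critic for Policy Evaluation}

We now implement line 4 of Algorithm~\ref{alg:actor}, under the sampling assumption of \citet{CM}.

\begin{assumption}\label{as:MC}
Every action has positive probability under $\pi_b$ at every state, and the chain $\{S_i\}$ is irreducible and aperiodic.
\end{assumption}

Let $\mu$ be the stationary distribution of $\{Z_i\}$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Let $t_\alpha=\min\{i\ge1:\max_z\|P^i(z,\cdot)-\mu\|_{\mathrm{TV}}\le\alpha\}$ and $\tmix=t_{1/4}$. Then $t_\alpha\le\lceil\log_2(1/\alpha)\rceil\tmix$ \citep[Section 4.5]{LP}.

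Let $\Phi$ be a feature matrix of full column rank with rows $\phi(z)\in\mathbb{R}^d$. Let $\mathcal{Q}$ be its column space, $\Proj$ the $L^2(\mu)$ projection onto $\mathcal{Q}$, and $\Sigma=\E_\mu[\phi\phi^\top]$. Our bounds involve the largest leverage and the function approximation error:
\[
\kappa=\max_z\phi(z)^\top\Sigma^{-1}\phi(z)=\max_{0\ne f\in\mathcal{Q}}\frac{\|f\|_\infty^2}{\|f\|_\mu^2},\qquad
\Err=\sup_\pi\|Q^\pi-\Proj Q^\pi\|_\infty .
\]
Under the normalization $\|\phi(z)\|_1\le1$ used in \eqref{eq:CM}, we have $d\le\kappa\le1/\lambda_{\min}$. Appendix~\ref{ap:compare} shows that $\Err\le2\Err_{\mathrm{approx}}$.

\subsection{Algorithm Design}

The critic guesses the maximizer in \eqref{eq:F} from $\hat Q_t$, and evaluates the resulting stopping rule by regression. Every call uses the same trajectory.

\begin{algorithm}[H]
\caption{The Stopped-Return Critic}\label{alg:critic}
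\begin{algorithmic}[1]
\STATE \textbf{Input:} $t$, $\hat Q_t$, $v_{t+1}$, and the trajectory $\{Z_i\}_{0\le i\le N}$
\STATE $u_t=(\M\hat Q_t-\hat Q_t-6\Delta_t)/\theta_{t+1}$, \quad $p_t=p(u_t)$, \quad $h_t=p_tv_{t+1}-\theta_{t+1}m(u_t)$
\STATE $Y_N=0$, and $Y_i=\R(Z_i)+\gamma h_t(Z_{i+1})+\gamma(1-p_t(Z_{i+1}))Y_{i+1}$ for $i=N-1,\dots,0$
\STATE $w_{t+1}\in\arg\min_w\sum_{i=0}^{N-1}(\phi(Z_i)^\top w-Y_i)^2$
\STATE \textbf{Output:} $\hat Q_{t+1}=\Phi w_{t+1}$
\end{algorithmic}
\end{algorithm}

The weights $1-p_t$ lie in $[0,1]$, so their products cannot grow. A return is never cut at an action whose estimated disadvantage is below $6\Delta_t$.

\subsection{The Linearized Bellman Equation}

On an infinite trajectory and for fixed inputs, the conditional mean of $Y_i$ given $Z_i$ would be $\tilde Q_{t+1}(Z_i)$, where $\tilde Q_{t+1}$ is the unique solution of
\begin{equation}\label{eq:linear}
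\tilde Q_{t+1}=\R+\gamma P\big[(1-p_t)\tilde Q_{t+1}+h_t\big].
\end{equation}
This is the equation for $Q_{t+1}$ with $F_{\theta_{t+1}}$ replaced by one of its tangents. The next lemma is the key step of the paper.

\begin{lemma}\label{le:witness}
Suppose that Condition~\ref{cond} holds up to time $t$. Then:
\begin{enumerate}[(1)]
\item $Q_{t+1}-\frac23\Delta_{t+1}\le\tilde Q_{t+1}\le Q_{t+1}$.
\item There is a stationary policy $\pi$ such that $\tilde Q_{t+1}=Q^\pi$. In particular, $\|\tilde Q_{t+1}-\Proj\tilde Q_{t+1}\|_\infty\le\Err$.
\end{enumerate}
\end{lemma}

Part (1) has no factor of $H$. By Lemma~\ref{le:link} (3), the linearization error per step is proportional to $1-\gamma+p_t$, which is essentially the rate at which the discounted return ends. The exponential form of $p$ is chosen for this purpose. Part (2) says that errors in $\hat Q_t$ change only \emph{which} policy is evaluated. The algorithm never needs to know that policy.

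\subsection{Finite-Sample Analysis}

\begin{theorem}\label{thm:critic}
Run Algorithm~\ref{alg:actor} for $T\ge1$ iterations with Algorithm~\ref{alg:critic} as the critic, under Assumption~\ref{as:MC}. For $\delta\in(0,1/e]$, let
\[
\iota=\log(N/\delta),\qquad\Estat=\iota\sqrt{d\kappa H^3/N},\qquad\Delta_*=12\Err+600\Estat .
\]
Suppose that $N\ge10^6d\kappa T(H+\tmix)\iota^2$. Then, with probability at least $1-\delta$, Condition~\ref{cond} holds up to every time $t\le T$ such that $\Delta_t\ge\Delta_*$.
\end{theorem}

The stopping reward depends on all earlier iterates, so reusing the data might seem to cost a factor $\sqrt T$ in $\Estat$. However, $p_t$ depends only on $\hat Q_t$, and by \eqref{eq:warm} the earlier iterates move the labels by only $\mathcal{O}(\Delta_t)$. As a result, $T$ appears only in the requirement on $N$.

\section{The Sample Complexity of Off-Policy Control}

We now combine the actor with the critic. The functions $v_t$, $p_t$ and $h_t$ are needed only along the trajectory, so the method takes $\mathcal{O}(TNd|\mathcal{A}|+Nd^2)$ arithmetic operations. The action $\pi_T(s)$ is computed from $w_1,\dots,w_T$ in $\mathcal{O}(Td|\mathcal{A}|)$ operations. The only tuning parameter is $T$.

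\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:actor} with Algorithm~\ref{alg:critic} as the critic, under Assumption~\ref{as:MC}. Let $\epsilon\in(0,H]$ and $\delta\in(0,1/e]$. Let $T$ be the least integer with $2\Lambda H\Delta_T\le\epsilon$, so that $T\le\lceil\Lambda H\log(2\Lambda H^2/\epsilon)\rceil$. Suppose that
\[
N\ge10^7\,d\kappa\left(\frac{\Lambda^2H^5}{\epsilon^2}+T(H+\tmix)\right)\log^2\frac{N}{\delta}.
\]
Then, with probability at least $1-\delta$,
\[
\|Q^*-Q^{\pi_T}\|_\infty\le
\begin{cases}
\epsilon,&\text{if }\epsilon\ge40\Lambda H\Err,\\
180\Lambda H^2\Err,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Recall that $\Lambda=\mathcal{O}(\log(1+H))$. In the next statement, $\tilde{\mathcal{O}}$ hides only logarithms of $d,\kappa,H,\tmix$ and $1/\epsilon$.

\begin{corollary}\label{co:main}
Given $\epsilon\in(0,H]$ and a number $\bar\Err\ge\Err$, a trajectory of length
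\[
\tilde{\mathcal{O}}\left(\frac{d\kappa}{(1-\gamma)^5\epsilon^2}+\frac{d\kappa\,\tmix}{1-\gamma}\right)
\]
suffices for $\E\|Q^*-Q^{\pi_T}\|_\infty\le\epsilon+40\Lambda H\bar\Err$. If no bound on $\Err$ is given, the same length suffices for $\E\|Q^*-Q^{\pi_T}\|_\infty\le\epsilon+180\Lambda H^2\Err$.
\end{corollary}

Compared with \eqref{eq:CM}, the factors $L^2$, $n$ and $(1-\gamma_c)^{-3}$ disappear, and no bias takes their place. In addition, $H^7$ becomes $H^5$, and $\lambda_{\min}^{-3}$ becomes $d\kappa\le\lambda_{\min}^{-2}$. These gains need no knowledge of $\Err$. The gain from $H^2$ to $\Lambda H$ in the approximation term does require stopping at a suitable $T$. If the algorithm runs longer, we recover the approximation term of \eqref{eq:CM} only up to a factor $\mathcal{O}(\Lambda)$.

We next give matching lower bounds. A \emph{learner} is any possibly randomized map from the trajectory and its rewards to a policy $\hat\pi$. It may know $\gamma$, $\Phi$, $\pi_b$ and $\Err$.

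\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$. In each case below there is a finite family of MDPs that share $\Phi$ and $\pi_b$, satisfy Assumption~\ref{as:MC}, and have the stated properties.
\begin{enumerate}[(1)]
\item Let $d\ge4$, $\bar\kappa\ge72d$, $0<\epsilon\le H/500$, and $N\le10^{-9}d\bar\kappa H^5/\epsilon^2$. Every member has $d$ features, $\Err=0$, $\kappa\le\bar\kappa$ and $\tmix\le2H$. Every learner has $\E\|Q^*-Q^{\hat\pi}\|_\infty\ge\epsilon$ on some member.
\item Let $\eta\in(0,1/2]$, and let $N$ be arbitrary. Every member has $d=\kappa=\tmix=1$ and $\Err=\eta$. Every learner has $\E\|Q^*-Q^{\hat\pi}\|_\infty\ge H\eta/4$ on some member.
\end{enumerate}
\end{theorem}

Thus the minimax sample complexity over the class in part (1) is $\tilde\Theta(d\bar\kappa H^5\epsilon^{-2})$. The exponent exceeds the tabular exponent $3$ because features can tie a reward that is collected $H$ times to a value that is itself hard to estimate. The construction uses $2^{d-3}+1$ actions. The rate $\kappa H^5\epsilon^{-2}$ is therefore necessary already with three actions, whereas the factor $d$ is shown to be necessary only when the number of actions is unrestricted.

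\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:actor}}\label{pf:actor}

\subsubsection{Step One.}
We show by induction that, for $0\le j\le t+1$,
\begin{equation}\label{eq:gap}
\Delta_j\le\M Q_j-v_j\le4\Delta_j .
\end{equation}
For $j=0$, this follows from $0\le Q_0\le H$ and $v_0=-H$.

Assume \eqref{eq:gap} for some $j\le t$. Fix a state, and let $y=\M Q_j-v_j$ at that state. By Condition~\ref{cond}, the argument of the clip in line 3 lies in $[y-3\Delta_j,\,y-\Delta_j]$. Since $y-3\Delta_j\le\Delta_j$ and $y-\Delta_j\ge0$, the clipped value lies in the same interval. Hence
\begin{equation}\label{eq:half}
\Delta_j\le\M Q_j-v_{j+1}\le3\Delta_j .
\end{equation}

Let $c=\Delta_j+\ell(\theta_j-\theta_{j+1})$. We have $v_j\le v_{j+1}\le v_j+\Delta_j$ and $0\le m\le\ell p$. Comparing the affine functions in \eqref{eq:F} for each $u$ gives
\[
F_{\theta_j}(x,v_j)\le F_{\theta_{j+1}}(x,v_{j+1}),\qquad F_{\theta_{j+1}}(x+c,v_{j+1})\le F_{\theta_j}(x,v_j)+c .
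\]
Let $\mathcal{T}$ be the operator whose fixed point is $Q_{j+1}$. Then $\mathcal{T}Q_j\ge Q_j$ and $\mathcal{T}(Q_j+\gamma c)\le\mathcal{T}(Q_j+c)\le Q_j+\gamma c$. The comparison principle gives $Q_j\le Q_{j+1}\le Q_j+\gamma c$. Since $\Lambda(\Delta_j-\Delta_{j+1})=(1-\gamma)\Delta_j$,
\[
\gamma c\le\gamma\Delta_j+(\Lambda-4)(\Delta_j-\Delta_{j+1})=4\Delta_{j+1}-3\Delta_j\le\Delta_j .
\]
Together with \eqref{eq:half}, this yields $\Delta_j\le\M Q_{j+1}-v_{j+1}\le4\Delta_{j+1}$ and completes the induction. It also proves all of part (1) except $Q_t\le Q^*$.

\subsubsection{Step Two.}
By \eqref{eq:Fbounds} and \eqref{eq:gap}, we have $\M Q_t-\Lambda\Delta_t\le F_{\theta_t}(Q_t,v_t)\le\M Q_t$. Therefore $Q_t\le\mathcal{H}Q_t\le Q_t+\Lambda\Delta_t$, and comparison gives
\[
Q_t\le Q^*\le Q_t+\Lambda H\Delta_t .
\]
Let $D=\|\bar Q_T-Q_t\|_\infty$. Since $\pi_T$ is greedy for $\bar Q_T$, we have $\mathcal{H}_{\pi_T}Q_t\ge\mathcal{H}Q_t-2D\ge Q_t-2D$. Comparison gives $Q^{\pi_T}\ge Q_t-2HD$, so
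\begin{equation}\label{eq:perf}
\|Q^*-Q^{\pi_T}\|_\infty\le H(\Lambda\Delta_t+2D).
\end{equation}
For $j<t$, Step One and Condition~\ref{cond} give $\|\hat Q_{j+1}-\hat Q_j\|_\infty\le3\Delta_j$. Hence $\bar Q_t=\hat Q_t$. If $t=T$, then $D\le\Delta_T$. In general, $D\le\Delta_t+3\sum_{j\ge t}\Delta_j=(1+3\Lambda H)\Delta_t$. Substituting these bounds into \eqref{eq:perf} proves parts (2) and (3). \qed

\subsection{Proof of Theorem~\ref{thm:critic}}

For the analysis, extend the trajectory to all $i\ge0$, and let $\mathcal{F}_i=\sigma(Z_0,\dots,Z_i)$. Sums over $i$ run over $0\le i<N$. The requirement on $N$ implies $N\ge10^6\max(H,\kappa,T)$. We use two standard blocking inequalities.

\begin{lemma}\label{le:markov}
Let $f$ satisfy $\E_\mu f=0$, $\|f\|_\infty\le\kappa$ and $\E_\mu f^2\le\kappa$. If $x>0$ and $N\ge64\kappa t_{1/N}(x+4)$, then $\mathbb{P}(\sum_if(Z_i)>N/4)\le e^{-x}$.
\end{lemma}

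\begin{lemma}\label{le:mart}
Let $n\ge1$. Let $a_i$ be bounded and $\mathcal{F}_i$-measurable, and let $G_i$ be $\mathcal{F}_{i+n}$-measurable with $|G_i|\le B$. Then, for $x>0$,
\[
\mathbb{P}\Big(\sum_ia_i(G_i-\E[G_i|\mathcal{F}_i])>2B\sqrt{Nnx}\ \text{ and }\ \sum_ia_i^2\le2N\Big)\le e^{-x}.
\]
\end{lemma}

We take $n=\lceil H\log N\rceil$, $x_1=12d\iota$ and $x_2=12dT\iota$. Then $n\le2H\iota$ and $\gamma^n\le1/N$. Since $t_{1/N}\le2\tmix\iota$, Lemma~\ref{le:markov} applies with $x=x_2$.

\subsubsection{Step One: The Regression Operator.}
Let $\psi=\Sigma^{-1/2}\phi$, so that $\|\psi\|_2^2\le\kappa$ and $\E_\mu[\psi\psi^\top]=I$. Let $\mathcal{U}$ be a $1/4$-net of the unit sphere of $\mathbb{R}^d$ with $|\mathcal{U}|\le9^d$. For vectors $y$ and symmetric matrices $A$, we have $\|y\|_2\le\frac43\max_{b\in\mathcal{U}}b^\top y$ and $\|A\|_2\le2\max_{b\in\mathcal{U}}|b^\top Ab|$.

Apply Lemma~\ref{le:markov} to $f=\pm((b^\top\psi)^2-1)$ for $b\in\mathcal{U}$. Outside an event of probability at most $2\cdot9^de^{-x_2}\le\delta/4$,
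\begin{equation}\label{eq:design}
\tfrac12I\preceq\frac1N\sum_i\psi(Z_i)\psi(Z_i)^\top\preceq\tfrac32I .
\end{equation}
Let $\hat\Pi y\in\mathcal{Q}$ be the least-squares fit to labels $y\in\mathbb{R}^N$. For a function $f$, we write $\hat\Pi f$ for the fit to the labels $f(Z_i)$. Under \eqref{eq:design}, the map $\hat\Pi$ is linear, fixes $\mathcal{Q}$, and satisfies
\begin{equation}\label{eq:LS}
\|\hat\Pi y\|_\infty\le3\sqrt\kappa\max_{b\in\mathcal{U}}\frac1N\sum_ib^\top\psi(Z_i)y_i,\qquad
\|\hat\Pi y\|_\infty^2\le\frac{2\kappa}{N}\sum_iy_i^2 .
\end{equation}
The first bound follows from the normal equations. The second holds because $\|f\|_\infty^2\le\frac{2\kappa}N\sum_if(Z_i)^2$ for $f\in\mathcal{Q}$, and least squares does not increase the empirical norm.

\subsubsection{Step Two: Decomposition of the Labels.}
Fix $t<T$ with $\Delta_{t+1}\ge\Delta_*$. Let $\mathcal{W}_t$ be the set of all sequences $W=(\hat Q_0=0,\hat Q_1,\dots,\hat Q_t)$ in $\mathcal{Q}$ that satisfy Condition~\ref{cond} when fed to Algorithm~\ref{alg:actor}. This set is not random. Each $W\in\mathcal{W}_t$ determines $v_{t+1}$, $p_t$, $h_t$ and $\tilde Q_{t+1}$, and together with the trajectory it determines the labels $Y$. By Theorem~\ref{thm:actor} (1), $\|\hat Q_j\|_\infty\le2H$ for all $j\le t$.

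For a fixed $W\in\mathcal{W}_t$, write $h_t=h^{(1)}+h^{(2)}$, where
\[
h^{(1)}=p_t\M\hat Q_t-\theta_{t+1}m(u_t),\qquad h^{(2)}=p_t(v_{t+1}-\M\hat Q_t).
\]
Lemma~\ref{le:link} (2) gives $0\le\theta_{t+1}m(u_t)\le p_t(\M\hat Q_t-\hat Q_t)$, so $|h^{(1)}|\le2Hp_t$. By \eqref{eq:warm}, $|h^{(2)}|\le4\Delta_tp_t$. Define $\Gamma_{i,j}=\gamma^j\prod_{l=1}^j(1-p_t(Z_{i+l}))$ and
\[
X^{(1)}_{i,j}=\Gamma_{i,j}\big[\R(Z_{i+j})+\gamma h^{(1)}(Z_{i+j+1})\big],\qquad X^{(2)}_{i,j}=\gamma\Gamma_{i,j}h^{(2)}(Z_{i+j+1}).
\]
Unrolling line 3 of Algorithm~\ref{alg:critic} and \eqref{eq:linear} gives
\[
Y_i=\sum_{j<N-i}\big(X^{(1)}_{i,j}+X^{(2)}_{i,j}\big),\qquad
\tilde Q_{t+1}(Z_i)=\E\Big[\sum_{j\ge0}\big(X^{(1)}_{i,j}+X^{(2)}_{i,j}\big)\Bigm|\mathcal{F}_i\Big].
\]
Let $B_1=2H$ and $B_2=4\Delta_t$. Since $\Gamma_{i,j}-\Gamma_{i,j+1}=\Gamma_{i,j}(1-\gamma+\gamma p_t(Z_{i+j+1}))$, we have $|X^{(k)}_{i,j}|\le B_k(\Gamma_{i,j}-\Gamma_{i,j+1})$. Telescoping yields $\sum_{j\ge J}|X^{(k)}_{i,j}|\le B_k\gamma^J$ for all $J\ge0$.

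Set $G^{(k)}_i=\sum_{j<n}X^{(k)}_{i,j}$ and $\xi^{(k)}_i=G^{(k)}_i-\E[G^{(k)}_i|\mathcal{F}_i]$. Then $G_i^{(k)}$ is $\mathcal{F}_{i+n}$-measurable, $|G^{(k)}_i|\le B_k$, and
\[
Y_i=\tilde Q_{t+1}(Z_i)+\xi^{(1)}_i+\xi^{(2)}_i+r_i,\qquad|r_i|\le6H(\gamma^{N-i}+2/N).
\]
Let $\zeta=\tilde Q_{t+1}-\Proj\tilde Q_{t+1}$. Under \eqref{eq:design},
\begin{equation}\label{eq:decomp}
\hat\Pi Y-\tilde Q_{t+1}=\hat\Pi\xi^{(1)}+\hat\Pi\xi^{(2)}+\hat\Pi\zeta+\hat\Pi r-\zeta .
\end{equation}
Lemma~\ref{le:witness} (2) gives $\|\zeta\|_\infty\le\Err$. The root mean square of $r$ is at most $18\sqrt{H^3/N}$, so $\|\hat\Pi r\|_\infty\le26\Estat$ by \eqref{eq:LS}. It remains to bound the first three terms of \eqref{eq:decomp} uniformly over $\mathcal{W}_t$.

\subsubsection{Step Three: Covering.}
Let $\omega=N^{-7}$. Consider two members of $\mathcal{W}_t$ whose \emph{last} entries differ by at most $\omega$ in $\|\cdot\|_\infty$. By Lemma~\ref{le:link} (4) and $\theta_{t+1}\ge100\Delta_*\ge4/N$, their functions $p_t$ differ by at most $4\omega/\theta_{t+1}\le N\omega$. Their products $\Gamma_{i,j}$ then differ by at most $j\gamma^jN\omega$. Their functions $h^{(1)}$ differ by at most $(2HN+1+4\ell)\omega\le7N^2\omega$.

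Suppose that \emph{all} entries differ by at most $\omega$. Since $v_{j+1}=\min\{v_j+\Delta_j,\max\{v_j,\M\hat Q_j-2\Delta_j\}\}$, induction shows that the functions $v_{t+1}$ differ by at most $\omega$. The functions $h^{(2)}$ then differ by at most $(4HN+2)\omega\le7N^2\omega$.

Take $k=1$ in the first case and $k\in\{1,2\}$ in the second. On every path, the absolute differences of the $X^{(k)}_{i,j}$ sum to at most
\[
\sum_{j\ge0}\gamma^j(4HjN+7N^2)\omega\le11N^4\omega .
\]
So $\xi^{(k)}_i$ changes by at most $22N^4\omega$. In the second case, $\tilde Q_{t+1}$ also changes by at most $22N^4\omega$, and $\zeta$ by at most $22(1+\sqrt\kappa)N^4\omega$. We now apply the second bound in \eqref{eq:LS}, with $\sqrt{2\kappa}(1+\sqrt\kappa)\le N$. It follows that $\hat\Pi\xi^{(1)}$ changes by at most $1/N$ in the first case, and that $\hat\Pi\xi^{(2)}$ and $\hat\Pi\zeta$ each change by at most $1/N$ in the second.

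Any subset of a ball of radius $2H$ in a $D$-dimensional normed space contains an $\omega$-net of itself of size at most $(1+4H/\omega)^D\le N^{9D}$. Hence $\mathcal{W}_t$ contains a net $\mathcal{N}^{(1)}_t$ for the last entry, of size at most $N^{9d}$. It also contains a net $\mathcal{N}^{(2)}_t$ for all entries, of size at most $N^{9dT}$.

\subsubsection{Step Four: Union Bound and Induction.}
For every $t$ as in Step Two and every $b\in\mathcal{U}$, we apply the following.
\begin{enumerate}[(a)]
\item Lemma~\ref{le:mart} with $a_i=b^\top\psi(Z_i)$, $G_i=G^{(1)}_i$ and $x=x_1$, for each $W\in\mathcal{N}^{(1)}_t$.
\item Lemma~\ref{le:mart} with the same $a_i$, $G_i=G^{(2)}_i$ and $x=x_2$, for each $W\in\mathcal{N}^{(2)}_t$.
\item Lemma~\ref{le:markov} with $f=\sqrt\kappa\,(b^\top\psi)\zeta/\Err$ and $x=x_2$, for each $W\in\mathcal{N}^{(2)}_t$. Here $\E_\mu f=0$ because $\zeta\perp\mathcal{Q}$. If $\Err=0$, then $\zeta=0$ and this item is not needed.
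\end{enumerate}
Item (a) involves at most $N^{11d}$ events, each of probability at most $(\delta/N)^{12d}$. Items (b) and (c) each involve at most $N^{11dT}$ events, each of probability at most $(\delta/N)^{12dT}$. Thus, with probability at least $1-\delta$, \eqref{eq:design} holds and none of these events occurs.

We work on this event, where $\sum_ia_i^2\le2N$ by \eqref{eq:design}. By \eqref{eq:LS}, on the respective nets we have $\|\hat\Pi\zeta\|_\infty\le\Err$ and
\[
\|\hat\Pi\xi^{(1)}\|_\infty\le12H\sqrt{\frac{\kappa nx_1}{N}}\le59\Estat,\qquad
\|\hat\Pi\xi^{(2)}\|_\infty\le24\Delta_t\sqrt{\frac{\kappa nx_2}{N}}\le0.12\Delta_t\le\frac{\Delta_{t+1}}6 .
\]
By Step Three, \eqref{eq:decomp}, and $1/N\le\Estat$, every $W\in\mathcal{W}_t$ satisfies
\[
\|\hat\Pi Y-\tilde Q_{t+1}\|_\infty\le\frac{\Delta_{t+1}}6+2\Err+88\Estat\le\frac{\Delta_{t+1}+\Delta_*}6\le\frac{\Delta_{t+1}}3 .
\]
With Lemma~\ref{le:witness} (1), this gives $\|\hat\Pi Y-Q_{t+1}\|_\infty\le\Delta_{t+1}$. The bound is uniform over $\mathcal{W}_t$, so it applies to the data-dependent iterates of the algorithm. If they lie in $\mathcal{W}_t$ and $\Delta_{t+1}\ge\Delta_*$, then Condition~\ref{cond} holds up to time $t+1$. Induction from $t=0$ finishes the proof. \qed

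\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{co:main}}

The choice of $T$ gives $\Delta_T\ge\varrho\epsilon/(2\Lambda H)\ge0.49\epsilon/(\Lambda H)$. The choice of $N$ gives $600\Estat\le0.19\epsilon/(\Lambda H)$ and meets the requirement of Theorem~\ref{thm:critic}. We work on the event of that theorem. Whenever $\Delta_*\le\Delta_T$, Theorem~\ref{thm:actor} (2) bounds the error by $\epsilon$. This covers the case $\epsilon\ge40\Lambda H\Err$, in which $12\Err\le0.3\epsilon/(\Lambda H)$.

Now let $\epsilon<40\Lambda H\Err$, so that $\Delta_*\le20\Err$. If $\Delta_*\le\Delta_T$, the error is at most $\epsilon$. If $\Delta_*>H$, it is at most $H\le20\Err$. Otherwise, let $t<T$ be the last time with $\Delta_t\ge\Delta_*$. Then $\Delta_t\le\Delta_*/\varrho$, and Theorem~\ref{thm:actor} (3) bounds the error by $9\Lambda H^2\Delta_*$. In each case the error is at most $180\Lambda H^2\Err$.

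For the corollary, take $\delta=\epsilon/(3H)$, so that the failure event adds at most $\epsilon/3$ to the expectation. Apply the theorem with accuracy $\max(\epsilon/2,40\Lambda H\bar\Err)$ for the first claim and $\epsilon/2$ for the second. If the accuracy exceeds $H$, any policy will do. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Family.} For part (1), set
\[
k=d-3,\quad q=\frac{18k}{\bar\kappa},\quad\eta=\frac{16\epsilon}H,\quad\bar H=\frac1{1-\gamma^2},\quad\alpha=\frac{\gamma^2}{2(1+\gamma+\gamma^2)},\quad\vartheta=\frac{\eta}{\alpha\bar H\sqrt k}.
\]
Then $q\le1/4$, $\eta\le1/2$, $\bar H\ge H/2$ and $\alpha\ge1/14$. Consequently $\vartheta\le448\epsilon/(H^2\sqrt k)\le1/2$.

Let $\mathcal{S}=\{\mathsf{G},\mathsf{B},\mathsf{X},1,\dots,k\}$ and $\mathcal{A}=\{0\}\cup\{\pm1\}^k\subset\mathbb{R}^k$. At every state, $\pi_b$ plays $0$ with probability $1-1/(8N+8)$, and otherwise plays a uniform nonzero action. Let $\nu$ put mass $q/k$ on each $j\in\{1,\dots,k\}$ and mass $(1-q)/3\ge1/4$ on each other state. Let $S_0\sim\nu$.

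The MDPs are indexed by $\sigma\in\{\pm1\}^k$, and their transitions do not depend on the action. With probability $1-\gamma$, the next state is drawn from $\nu$. Otherwise the chain makes a \emph{local move}. In a local move, the states $\mathsf{G},\mathsf{B},\mathsf{X}$ stay put. State $j$ stays put with probability $\gamma$, moves to $\mathsf{G}$ with probability $(1-\gamma)(1+\vartheta\sigma_j)/2$, and moves to $\mathsf{B}$ otherwise. The rewards are $\R(\mathsf{G},a)=1$, $\R(\mathsf{X},a)=\frac12+\eta\,a^\top\sigma/k$, and zero elsewhere. The restarts from $\nu$ give Assumption~\ref{as:MC} and $\tmix\le\lceil H\log4\rceil\le2H$.

The space $\mathcal{Q}$ has dimension $k+3=d$ and does not depend on $\sigma$. It consists of the functions
\begin{gather*}
f(\mathsf{G},a)=w_{\mathsf G},\qquad f(\mathsf{B},a)=w_{\mathsf B},\qquad f(j,a)=\alpha w_{\mathsf G}+(1-\alpha)w_{\mathsf B}+w_j,\\
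f(\mathsf{X},a)=w_{\mathsf X}+k^{-1/2}\textstyle\sum_ja_jw_j .
\end{gather*}

\paragraph{Approximation Error and Leverage.} In the Bellman equation of a policy $\pi$, the restart contributes a constant. So $Q^\pi$ equals a constant $c$ plus the $Q$-function for the local moves with discount factor $\gamma^2$. Solving that equation gives
\[
Q^\pi(\mathsf{G},a)=c+\bar H,\qquad Q^\pi(\mathsf{B},a)=c,\qquad Q^\pi(j,a)=c+\alpha\bar H(1+\vartheta\sigma_j),
\]
and $Q^\pi(\mathsf{X},a)=Q^\pi(\mathsf{X},0)+\eta\,a^\top\sigma/k$. This function lies in $\mathcal{Q}$, with $w_j=\alpha\bar H\vartheta\sigma_j=\eta\sigma_j/\sqrt k$. Hence $\Err=0$.

The stationary probability of state $j$ is $\nu(j)/(1+\gamma)\ge q/(2k)$, and that of each other state is at least $1/4$. Let $D=\sqrt{2k/q}=\sqrt{\bar\kappa}/3$, and note that $D\ge\sqrt{8k}$. If $f\in\mathcal{Q}$ and $\|f\|_\mu\le1$, then $|w_{\mathsf G}|,|w_{\mathsf B}|\le2$, $|w_{\mathsf X}|\le\sqrt8$, and $\sum_jf(j,0)^2\le D^2$. It follows that $(\sum_jw_j^2)^{1/2}\le D+2\sqrt k\le2D$, and so $\|f\|_\infty\le3D$. Hence $\kappa\le\bar\kappa$.

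\paragraph{The Information in the Trajectory.} Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Their state transition matrices differ only in row $j$. By convexity, the Kullback--Leibler divergence between these rows is at most $\gamma(1-\gamma)\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2/H$. Since $\mathbb{P}(S_{i+1}=j)=(1-\gamma)\nu(j)+\gamma^2\mathbb{P}(S_i=j)$, we have $\mathbb{P}(S_i=j)\le q/k$ for all $i$. Using $k\ge d/4$, the divergence between the laws of the state sequences is therefore at most
\[
\frac{4N\vartheta^2q}{kH}\le\frac{72\cdot448^2\,N\epsilon^2}{k\bar\kappa H^5}\le\frac18 .
\]
By Pinsker's inequality, these laws are within total variation distance $1/4$. The actions are independent of the states and have the same law under every $\sigma$. With probability at least $7/8$ they all equal $0$, and then the rewards are a function of the states that does not involve $\sigma$. So the laws of the full data are within total variation distance $1/2$.

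\paragraph{The Loss.} Let $\bar a\in[-1,1]^k$ be the mean action of $\hat\pi$ at $\mathsf{X}$, and let $\sigma$ be uniform. Pairing $\sigma$ with $\sigma'$, as in Assouad's method, gives $\E[\bar a_j\sigma_j]\le1/2$ for every $j$. Started at $\mathsf{X}$, the chain is at $\mathsf{X}$ at time $i$ with probability $\gamma^i+(1-\gamma^i)\nu(\mathsf{X})\ge1/4$. Each visit loses $\eta(1-\bar a^\top\sigma/k)$ in expected reward. Hence
\[
\E\big[Q^*(\mathsf{X},0)-Q^{\hat\pi}(\mathsf{X},0)\big]\ge\frac{\gamma H}4\cdot\frac\eta2\ge\epsilon ,
\]
and the same bound holds for at least one $\sigma$. This proves part (1).

For part (2), take a single state, the actions $\{0,\pm1\}$, the behavior policy above, a constant feature, and rewards $\frac12+\eta\sigma a$ with $\sigma=\pm1$. Then $Q^\pi-\Proj Q^\pi=\eta\sigma a$ for every $\pi$, so $\Err=\eta$. The two data laws are within total variation distance $1/8$. The error equals $\gamma H\eta(1-\sigma\bar a)$, and its mean under uniform $\sigma$ is at least $\frac78\gamma H\eta\ge H\eta/4$. \qed

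\section{Conclusion}

By viewing off-policy control as a slowly changing optimal stopping problem, we obtained an actor-critic algorithm whose regression targets are $Q$-functions of stationary policies. Its sample complexity under linear function approximation is $\tilde{\mathcal{O}}(d\kappa H^5\epsilon^{-2})$ plus a mixing term, and the leading term is minimax optimal up to logarithms. Two questions remain open. One is whether the factor $d$ can be removed when there are few actions. The other is whether an approximation term linear in $H$ can be attained without knowing a bound on $\Err$.

\begin{center}\large\textbf{Appendices}\end{center}
\appendix

\section{Proof of the Technical Lemmas}\label{ap:lemmas}

\subsection{Proof of Lemma~\ref{le:link}}
The function $p$ is continuous and nondecreasing. It equals $0$ on $(-\infty,0]$ and $1$ on $[\ell,\infty)$. This gives (1). On $(0,\ell)$ we have $p'(u)=e^u/H\le2$, and $p'=0$ outside $[0,\ell]$. Since $m(u)=\int_0^uyp'(y)\,dy$, parts (2) and (4) follow.

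For (3), observe that $1-\gamma+p(u)=H^{-1}\exp(\clip_{[0,\ell]}(u))$. Hence, for $y\ge0$,
\[
0\le p(u+y)-p(u)\le(1-\gamma+p(u))(e^y-1).
\]
Integrate over $y\in[0,x]$, and use $e^x-1-x\le x^2$ for $x\in[0,1]$. \qed

\subsection{Proof of Lemma~\ref{le:witness}}
Write $\theta=\theta_{t+1}$, $v=v_{t+1}$, $\tilde Q=\tilde Q_{t+1}$ and $c=\frac23\Delta_{t+1}$. By the definition of $m$, every function $Q$ satisfies
\begin{equation}\label{eq:tangent}
(1-p_t)Q+h_t=Q+\theta\left[g(u_t)+p_t\left(\frac{v-Q}\theta-u_t\right)\right].
\end{equation}

(1) Let $x=(v-Q_{t+1})/\theta-u_t$. By \eqref{eq:warm},
\[
\theta x=(v-\M\hat Q_t)-(Q_{t+1}-\hat Q_t)+6\Delta_t\in[0,7\Delta_t].
\]
Thus $0\le x\le1$ and $\theta x^2\le0.49\Delta_{t+1}/\varrho^2\le c$. By \eqref{eq:tangent} and Lemma~\ref{le:link} (3), the linearization error
\[
r=F_\theta(Q_{t+1},v)-(1-p_t)Q_{t+1}-h_t=\theta\,[g(u_t+x)-g(u_t)-p_tx]
\]
satisfies $0\le r\le(1-\gamma+p_t)c$. The difference $Q_{t+1}-\tilde Q$ is the fixed point of the monotone contraction $f\mapsto\gamma P[(1-p_t)f+r]$. This map sends $0$ to a nonnegative function. It sends the constant $c$ to a function bounded above by $\gamma(2-\gamma)c\le c$. Comparison gives $0\le Q_{t+1}-\tilde Q\le c$.

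(2) Let $U=(1-p_t)\tilde Q+h_t$. Since $\tilde Q\le Q_{t+1}$, we have $(v-\tilde Q)/\theta-u_t\ge x\ge0$, and \eqref{eq:tangent} gives $U\ge\tilde Q$. On the other hand, \eqref{eq:F} and \eqref{eq:Fbounds} give $U\le F_\theta(\tilde Q,v)\le\max(\tilde Q,v)$. By Theorem~\ref{thm:actor} (1) and part (1),
\[
v\le\M Q_t-\Delta_t\le\M Q_{t+1}-\Delta_t\le\M\tilde Q .
\]
Hence $\tilde Q\le U\le\M\tilde Q$. For each $s$, the number $\sum_a\pi_b(a|s)U(s,a)$ therefore lies between $\min_a\tilde Q(s,a)$ and $\max_a\tilde Q(s,a)$. So it equals $\sum_a\pi(a|s)\tilde Q(s,a)$ for some distribution $\pi(\cdot|s)$. Equation \eqref{eq:linear} now reads $\tilde Q=\mathcal{H}_\pi\tilde Q$, which means that $\tilde Q=Q^\pi$. \qed

\subsection{Proof of Lemma~\ref{le:markov}}
Let $\lambda=1/(8\kappa)$ and $\tau=t_{1/N}$. Since $|\lambda f|\le1/8$, we have $\E_\mu e^{\lambda f}\le1+\lambda^2\kappa$ and $0<e^{\lambda f}\le2$. Hence $\E[e^{\lambda f(Z_{i+\tau})}|\mathcal{F}_i]\le\exp(\lambda^2\kappa+2/N)$.

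Let $I\subset\{0,\dots,N-1\}$ be a residue class modulo $\tau$. Bounding the first factor by $2$ and conditioning successively gives $\E\exp(\lambda\sum_{i\in I}f(Z_i))\le\exp(4+|I|\lambda^2\kappa)$. H\"older's inequality over the $\tau$ classes gives $\E\exp(\frac\lambda\tau\sum_if(Z_i))\le\exp(4+N\lambda^2\kappa/\tau)$. By Markov's inequality, the probability in question is at most $\exp(4-N/(64\kappa\tau))\le e^{-x}$. \qed

\subsection{Proof of Lemma~\ref{le:mart}}
Let $\lambda=\sqrt{nx/N}/B$ and $V_i=\exp\big(\lambda a_i(G_i-\E[G_i|\mathcal{F}_i])-\lambda^2a_i^2B^2/2\big)$. Then $V_i$ is $\mathcal{F}_{i+n}$-measurable, and $\E[V_i|\mathcal{F}_i]\le1$ by Hoeffding's lemma. So the product of the $V_i$ over a residue class modulo $n$ has mean at most $1$. H\"older's inequality gives $\E\prod_iV_i^{1/n}\le1$. On the event in question, $\sum_i\log V_i>2\lambda B\sqrt{Nnx}-\lambda^2B^2N=nx$. Markov's inequality completes the proof. \qed

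\section{The Quantities in Earlier Bounds}\label{ap:compare}

\paragraph{The Factor $L$.} Let $\mu_{\min}=\min_z\mu(z)$. The bound \eqref{eq:CM} requires $\gamma_c=\gamma^n/\sqrt{\mu_{\min}}<1$. Since $\mu_{\min}\le1/(|\mathcal{S}||\mathcal{A}|)$ and $\log(1/\gamma)\le1/(\gamma H)$, this forces $2n\ge\gamma H\log(|\mathcal{S}||\mathcal{A}|)$. Whenever $\gamma\rho_{\max}\ge1$, it follows that
\[
L^2\ge(|\mathcal{S}||\mathcal{A}|)^{\gamma H\log(\gamma\rho_{\max})}.
\]
For a uniform behavior policy and nearly greedy target policies, $\rho_{\max}$ is close to $|\mathcal{A}|$.

\paragraph{The Approximation Error.} In \eqref{eq:CM}, $\Err_{\mathrm{approx}}=\sup_\pi\|Q^\pi-f^\pi\|_\infty$, where $f^\pi=\Proj\mathcal{H}_\pi^nf^\pi$. Since $\|\Proj f\|_\infty\le\sqrt\kappa\|f\|_\infty$ and $\kappa\le1/\mu_{\min}$,
\[
\|f^\pi-\Proj Q^\pi\|_\infty=\|\Proj(\mathcal{H}_\pi^nf^\pi-\mathcal{H}_\pi^nQ^\pi)\|_\infty\le\gamma_c\|f^\pi-Q^\pi\|_\infty .
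\]
The triangle inequality gives $\Err\le(1+\gamma_c)\Err_{\mathrm{approx}}\le2\Err_{\mathrm{approx}}$.

\paragraph{Nonstationary Policies.} Consider two states that swap with probability $1-\varsigma$ regardless of the action, where $0<\varsigma\le1/2$. Take actions $a\in\{0,1\}$, rewards $\eta a$, and a constant feature. Under any stationary policy, the two state values differ by at most $\eta/(1+\gamma(1-2\varsigma))\le\eta$. Hence $\Err\le2\eta$.

Now play $a=1$ in state $1$ at even times and in state $2$ at odd times, and play $a=0$ otherwise. As $\varsigma\to0$, the $Q$-values of this policy at $(1,1)$ and $(2,0)$ tend to $\eta H$ and $0$. In the limit, its $Q$-function is at distance at least $\eta H/2$ from $\mathcal{Q}$ in $\|\cdot\|_\infty$.

\end{document}
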